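# Exact constants for the ∞-Wasserstein distance in random matching and density estimation in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sample from a continuous positive density on the cube or the torus of dimension $d\ge3$. We show that, with probability tending to one, the $\infty$-Wasserstein error of the empirical measure equals the radius of the largest empty ball. Likewise, the bottleneck matching distance between two independent samples of equal size equals their Hausdorff distance. This gives the exact constant in the minimax matching theorem of Shor and Yukich. We then find the asymptotic minimax constant for $\infty$-Wasserstein loss over Hölder classes of any index $\beta>0$ on the torus, for $d\geq 3$ and densities bounded away from zero. It is determined by the radius in an optimal recovery problem. For $\beta=1$ we prove that it is strictly larger than the two-point value familiar from sup-norm estimation.

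*Keywords:* bottleneck matching; density estimation; exact constant; optimal recovery; Wasserstein distance

## 1. Introduction and main results

Korostelev and Nussbaum (1999) found the exact minimax constant for estimating a Hölder density in the uniform norm, following Korostelev (1993) and Donoho (1994) in Gaussian models. Such a constant can be found because the error is decided by the worst of many local large deviations. Here we ask whether the same principle governs the uniform distance of optimal transport,

$$W_\infty(P,Q)=\inf\{\operatorname{ess\,sup}|X-X'|:\ X\sim P,\ X'\sim Q\}.$$

This distance is not local, since mass missing in one place has to be supplied from elsewhere.

Let $\Omega$ be the cube $[0,1]^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the Euclidean distance. Let $P_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ with law $\mu$ and density $f$. Let $P_n'$ be that of an independent sample $X_1',\dots,X_n'$ from $\mu$. Then $W_\infty(P_n,P_n')=\min_\sigma\max_i|X_i-X'_{\sigma(i)}|$, the minimum being over permutations.

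For the uniform law on the cube, $W_\infty(P_n,\mu)$ has order $n^{-1/2}(\log n)^{3/4}$ if $d=2$ (Leighton and Shor 1989) and $(\log n/n)^{1/d}$ if $d\ge3$ (Shor and Yukich 1991). García Trillos and Slepčev (2015) extended the upper bounds to other densities and domains. To our knowledge, even the existence of a limiting constant for $d\ge3$ has not been established. For transport distances of finite order and $d\ge3$, a constant is known to exist (Goldman and Trevisan 2021), but its value is unknown.

Write $\omega_d$ for the volume of the unit ball, and put

$$c(f)=\max_F\frac{k\,2^{d-k}}{d\,\min_Ff},\qquad k=\dim F. \tag{1}$$

For the cube, $F$ runs over the closed faces, including the cube itself. For the torus, $F=\Omega$ only, so that $c(f)=1/\min f$.

**Theorem 1.** *Let $d\ge3$ and let $f$ be continuous and positive on $\Omega$. Let $Q$ be either $\mu$ or $P_n'$, and let $H$ be the Hausdorff distance between the supports of $P_n$ and $Q$. Then*

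$$\Pr\{W_\infty(P_n,Q)=H\}\to1,\qquad \frac{n\,\omega_d\,W_\infty(P_n,Q)^d}{\log n}\to c(f)\quad\text{in probability}.$$

By the result of Leighton and Shor, the theorem fails for $d=2$. We note three consequences.

- For the uniform law on the cube, $c(f)=2^{d-1}/d$. The same constant holds for minimax matching to a regular grid of $n$ points, which is within $O(n^{-1/d})$ of $\mu$.
- Join $X_i$ to $X_j'$ when $|X_i-X_j'|\le\rho$, and let $\rho$ increase. With probability tending to one, a perfect matching appears at the moment the last isolated vertex disappears.
- For the uniform law on the torus, Janson's (1986) limit law for the covering radius transfers to $W_\infty$:

$$\Pr\{n\omega_dW_\infty(P_n,\mu)^d-\log n-(d-1)\log\log n\le t\}\to\exp(-\alpha_de^{-t}),\qquad \alpha_d=\frac1{d!}\Big(\frac{\sqrt\pi\,\Gamma(1+d/2)}{\Gamma((d+1)/2)}\Big)^{d-1}.$$

Hitting-time theorems like the second statement are known for graphs with independent edges (Bollobás and Thomason 1985). They are also known for connectivity and Hamilton cycles in one-sample geometric graphs (Penrose 1999; Balogh *et al.* 2011), where no balance between two samples is required. The constant (1) occurs for the covering radius in Penrose (2023).

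We turn to estimation. For $\beta>0$, let $m$ be the largest integer smaller than $\beta$, and put $\alpha=\beta-m$. Denote by $\Sigma_0(\beta,L)$ the functions on $\mathbb R^d$ satisfying

$$|\nabla^mg(x)-\nabla^mg(x')|\le L|x-x'|^\alpha,$$

with the Euclidean norm on tensors. For $0<b<1$, let $\Sigma$ consist of the densities $f\ge b$ on $\mathbb T^d$ whose periodic extensions lie in $\Sigma_0(\beta,L)$. This class is uniformly bounded and equicontinuous. Put $b_*=\inf_{f\in\Sigma}\min f$.

Let $w$ be continuous and non-decreasing on $[0,\infty)$, with $w(0)=0$ and $w(u)\le W_0(1+u^\gamma)$ for some $W_0,\gamma>0$. The minimax risk is

$$\mathcal R_n=\inf_{\hat P}\sup_{f\in\Sigma}\mathrm E_f\,w\big(\psi_n^{-1}W_\infty(\hat P,f)\big),\qquad \psi_n=(\log n/n)^{(\beta+1)/(2\beta+d)},$$

where $\hat P$ is any estimator whose values are probability measures. For transport distances of finite order, minimax rates were obtained by Niles-Weed and Berthet (2022) and Divol (2022), through comparison with norms of negative smoothness. We use such a norm as well. For a distribution $g$ on $\mathbb R^d$, let

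$$|g|_*=\sup\{\langle g,u\rangle:u\in C_c^\infty,\ \|\nabla u\|_1\le1\}=\min\{\|v\|_\infty:\operatorname{div}v=g\}.$$

The equality follows from the Hahn–Banach theorem. Define

$$D_{\beta,d}=\sup_y\ \inf_e\ \sup\{|g-e|_*:\ g\in\Sigma_0(\beta,1),\ \|g-y\|_2\le1\}, \tag{2}$$

$$A_{\beta,d}=\sup\{|g|_*:\ g\in\Sigma_0(\beta,1),\ \|g\|_2\le1\}. \tag{3}$$

In (2), $y$ is locally square integrable and $e$ is a distribution. Thus $D_{\beta,d}$ is the error of optimal recovery of $g$ from $y$, in the sense of Micchelli and Rivlin (1977).

**Theorem 2.** *Let $d\ge3$, $\beta>0$, $L>0$ and $0<b<1$. For every loss function $w$ as above, $\mathcal R_n\to w(C_*)$, where*

$$C_*=\frac{D_{\beta,d}}{b_*}\,L^{(d-2)/(2\beta+d)}\Big(\frac{2d\,b_*}{2\beta+d}\Big)^{(\beta+1)/(2\beta+d)}.$$

*Moreover, $0<A_{\beta,d}\le D_{\beta,d}\le2A_{\beta,d}<\infty$, and $D_{1,d}>A_{1,d}$.*

The quantity (3) is the direct analogue of the constant of Donoho and of Korostelev and Nussbaum. It corresponds to two hypotheses $\pm g$ at each location. The last assertion shows that this recipe can give the wrong constant for transport loss. We do not have a closed form for $D_{\beta,d}$.

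Theorem 1 is proved in Section 2, and the two risk bounds in Sections 3 and 4. The assertions about (2) and (3) are proved in the Appendix.

Throughout, $d\ge3$ and $n$ is large. The letters $c,C$ denote positive constants independent of $n$, and "with high probability" means with probability tending to one. Balls $B(x,s)$ and neighbourhoods $A^s=\{x:\operatorname{dist}(x,A)\le s\}$ are closed and taken in $\Omega$, and $|A|$ is volume. We use Strassen's (1965) theorem in the form

$$W_\infty(P,Q)\le s\iff Q(A)\le P(A^s)\ \text{ for all compact }A. \tag{4}$$

## 2. The empirical measure

Write $P=P_n$, and define $r$ by $n\omega_dr^d=c(f)\log n$. Always $W_\infty(P,Q)\ge H$, so we have to verify (4) with $s=H$. We first do so for sets of diameter $O(r)$, and then show that no other sets need be considered.

For a face $F$ of dimension $k$, put $a_F=c(f)2^{k-d}\min_Ff$. Then $a_F>0$ and $a_F\ge k/d$, with equality for some face.

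**Lemma 1.** *If $r/2\le s\le2r$ and $|x-x'|\le4r$, then*

$$\mu(B(x,s)\cup B(x',s))\ge\min\{\mu(B(x,s)),\mu(B(x',s))\}+c_1r^{d-1}|x-x'|$$

*for a constant $c_1>0$.*

***Proof.*** There is an orthant $O$ such that $x+z$ and $x'+z$ lie in $\Omega$ for all $z\in O$ with $|z|\le2r$. Let $t=|x-x'|$. After interchanging $x$ and $x'$ if necessary, a fixed proportion of the unit vectors $u\in O$ satisfy $\langle u,x'-x\rangle\ge ct$, where $c\le1/16$ depends only on $d$. For such $u$ and $s-ct<a\le s$, the point $x'+au$ lies in $B(x',s)\setminus B(x,s)$. These points fill a volume at least a constant times $r^{d-1}t$. □

Put

$$M(s)=n\int e^{-n\mu(B(x,s))}\mu(dx),$$

and define $s_n$ by $M(s_n)=\sqrt{\log n}$.

**Lemma 2.** *We have $s_n/r\to1$. For each $\delta>0$, with high probability $s_n<H\le(1+2\delta)r$.*

***Proof.*** Let $\delta$ be small. The points within $2r$ of exactly $j$ given facets fill a volume $O(r^j)$ near a face $F$ of dimension $k=d-j$. On the torus, $j=0$. For these points,

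$$n\mu(B(x,(1+\delta)r))\ge((1+\delta)^da_F-o(1))\log n.$$

Since $nr^j=n^{k/d+o(1)}$, we get $M((1+\delta)r)\to0$.

Now choose $F$ with $a_F=k/d$. Fix a relatively open piece of $F$, away from its relative boundary, on which $f\le(1+\delta/4)\min_Ff$. The points within $\delta r/2$ of this piece fill a volume of order $r^{d-k}$ and satisfy

$$n\mu(B(x,(1-\delta)r))\le(1-\delta/2)^d(1+\delta/4+o(1))(k/d)\log n.$$

Hence $M((1-\delta)r)\ge n^c$, and $s_n/r\to1$.

Let $V(s)$ be the $\mu$-measure of the set not covered by the balls $B(X_i,s)$. Then $\mathrm E\,nV(s)\le M(s)$, and the two sides are asymptotically equal if $s=O(r)$. Disjoint balls are negatively correlated in being empty. Lemma 1 therefore gives

$$\operatorname{var}(nV(s_n))\le CM(s_n)\,n\int_{\mathbb R^d}e^{-c_1nr^{d-1}|z|}dz\le CM(s_n)(\log n)^{1-d}.$$

So $nV(s_n)\to\infty$ in probability. With high probability the uncovered set contains some $X_i'$, and then $H>s_n$ for both choices of $Q$.

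Finally, if the covering radius of the first sample exceeds $(1+2\delta)r$, then $nV((1+\delta)r)\ge1$. This has probability at most $M((1+\delta)r)\to0$. The same holds for the second sample, and $H$ is at most the larger covering radius. □

We shall use the following bound. Let $N,N'$ be independent, each either binomial or constant, with means $0<\lambda\le\Lambda$. In both cases $\mathrm Ee^{tN}\le\exp(\lambda(e^t-1))$ for all real $t$, and similarly for $N'$. Taking $e^t=\sqrt{\Lambda/\lambda}$ gives

$$\Pr(N\ge N')\le\exp\{-(\sqrt\Lambda-\sqrt\lambda)^2\}. \tag{5}$$

**Lemma 3.** *Fix $K$. With high probability, all compact sets $A$ of diameter at most $Kr$ satisfy*

$$Q(A)\le P(A^H),\qquad P(A)\le Q(A^H).$$

***Proof.*** We work on the event of Lemma 2. Sets of diameter at most $\epsilon r$ are treated first. If $t\le2\epsilon r$, $\Lambda\le Cnr^d$ and $\lambda\le Cnt^d$, then

$$3\sqrt{\Lambda\lambda}\le C'\epsilon^{d/2-1}nr^{d-1}t\le\tfrac12c_1nr^{d-1}t \tag{6}$$

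for a sufficiently small fixed $\epsilon$.

*Small sets, $Q=P_n'$.* By symmetry, consider a violation of the first inequality. We may assume that $A$ consists of points of the second sample. Each has a point of the first sample within distance $H$, so $A$ has at least two points. Let $x,x'\in A$ realize its diameter $t$. If $B(x,s_n)\cup B(x',s_n)$ contains $i$ points of the first sample, then $B(x,t)$ contains at least $i-1$ points of the second besides $x$ and $x'$.

Given $x,x'$, put $\Lambda=n\mu(B(x,s_n)\cup B(x',s_n))$ and $\lambda=n\mu(B(x,t))$. The probability that this happens for some $i$ is at most

$$e^{-\Lambda}\Big(1+\sum_{i\ge1}\frac{(2\Lambda)^i\lambda^{i-1}}{i!\,(i-1)!}\Big)\le(1+2\Lambda)e^{-\Lambda+3\sqrt{\Lambda\lambda}}.$$

By Lemma 1 and (6), the expected number of such pairs is at most

$$C\log n\cdot M(s_n)\,n\int e^{-c_1nr^{d-1}|z|/2}dz\le C(\log n)^{5/2-d}\to0.$$

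This way of counting small clusters is adapted from Penrose (1999).

*Small sets, $Q=\mu$.* Suppose $\mu(A)>P(A^H)$. The right side is at least $1/n$, so $\operatorname{diam}A\ge cn^{-1/d}$. Put $a=r/\log n=o(n^{-1/d})$. Every pair $x,x'$ whose points are within $a$ of those of a diametral pair of $A$ has two properties:

- $cn^{-1/d}/2\le|x-x'|\le2\epsilon r$;
- $B(x,s_n-a)\cup B(x',s_n-a)$ contains at most $\lambda=Cn|x-x'|^d$ observations.

The set of pairs with these properties then has $\mu\otimes\mu$-measure at least $ca^{2d}\ge n^{-2}(\log n)^{-2d}$. On the other hand, $M(s_n-a)\le CM(s_n)$, because $nr^{d-1}a=O(1)$. By (5), (6) and Lemma 1, the expected measure of this set is at most

$$Cn^{-2}(\log n)^{3/2}\exp\{-c(\log n)^{1-1/d}\}.$$

Markov's inequality excludes this case.

For the other inequality, a non-empty $A$ has $n\mu(A^H)\ge c_2\log n$, with $c_2$ independent of $\epsilon$. Also $A$ lies in one of at most $n$ fixed balls of radius $2\epsilon r$. Such a ball contains $c_2\log n$ or more observations with probability at most $(C\epsilon^d)^{c_2\log n}$. This is at most $n^{-2}$ for small $\epsilon$.

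*Sets with $\epsilon r\le\operatorname{diam}A\le Kr$.* Divide $\Omega$ into equal cubes of diameter between $\delta r/2$ and $\delta r$. Let $S$ be the union of the closed cubes meeting $A$, and put $\rho=(1-2\delta)r$. With high probability $H\ge(1-\delta)r$, and then $S^\rho\subset A^H$. It suffices to show that $Q(S)<P(S^\rho)$ and $P(S)<Q(S^\rho)$ for all such $S$.

Suppose $S^\rho$ meets exactly $j$ given facets, which intersect in a face $F$ of dimension $k=d-j$. There are $O(r^{-k})=O(n^{k/d})$ such sets $S$. Let $\tilde S\subset\mathbb R^d$ be the union of the $2^j$ images of $S$ under reflections in these facets. On the torus, let $\tilde S$ be a lift of $S$.

The $\rho$-neighbourhood of $\tilde S$ in $\mathbb R^d$ has volume $2^j|S^\rho|$, which we write as $\omega_d(\sigma\rho)^d$. It contains two balls of radius $\rho$ with centres at least $\epsilon r$ apart, so $\sigma\ge1+c\epsilon$. The Brunn–Minkowski inequality gives $2^j|S|\le\omega_d((\sigma-1)\rho)^d$. Since $\sigma^{d/2}-(\sigma-1)^{d/2}\ge\sigma^{d/2-1}$,

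$$\big(|S^\rho|^{1/2}-|S|^{1/2}\big)^2\ge2^{-j}\omega_d\rho^d\sigma^{d-2}.$$

By uniform continuity of $f$,

$$n\big(\mu(S^\rho)^{1/2}-\mu(S)^{1/2}\big)^2\ge\big(a_F(1-2\delta)^d(1+c\epsilon)^{d-2}-o(1)\big)\log n.$$

For small $\delta$ the coefficient of $\log n$ exceeds $k/d$ by a fixed amount. Now apply (5) and sum over $S$. □

Large scales are controlled by a dyadic decomposition, as in Ajtai *et al.* (1984) and Shor and Yukich (1991). Let $\mathcal D_j$ be the partition into dyadic cubes of side $2^{-j}$. Write $u_R$ for the mean of $u$ over $R$, and $E_ju$ for the function equal to $u_R$ on each $R\in\mathcal D_j$. For a signed measure $\nu$, let $[\nu]_R$ be the maximum of $|\nu(R')|/|R'|$ over the $2^d$ children $R'$ of $R$.

**Lemma 4.** *If $\nu(\Omega)=0$ and $u$ has bounded variation, then*

$$\Big|\int E_Ju\,d\nu\Big|\le C\sum_{j<J}\ \sum_{R\in\mathcal D_j}2^{-j}[\nu]_R\int_{\operatorname{int}R}|\nabla u|.$$

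***Proof.*** Write $E_Ju-E_0u=\sum_{j<J}(E_{j+1}u-E_ju)$. The contribution of $R\in\mathcal D_j$ is at most $[\nu]_R\int_R|u-u_R|$. Apply the $L_1$ Poincaré inequality on $R$. □

***Proof of Theorem 1.*** By Lemma 2, only $W_\infty(P,Q)\le H$ remains to be shown. Choose $\ell=2^{-J}$ with $r/40<\sqrt d\,\ell\le r/20$, and call the members of $\mathcal D_J$ cells. Distances between cells are counted in lattice steps, in the maximum norm. Put $\nu=Q-P$ and $f_{\min}=\min f$.

*Step 1: bad cells are sparse.* By Bernstein's inequality, with high probability

$$[\nu]_R\le C(2^jr)^{d/2}\qquad\text{for all }R\in\mathcal D_j,\ j<J. \tag{7}$$

Call a cell *bad* if its $P$-mass or $Q$-mass differs from its $\mu$-mass by more than $\eta\ell^d$. There is $q=q(\eta)$ such that, with high probability, no set of diameter at most $r\log n$ meets more than $q$ bad cells.

Indeed, among $4q'$ bad cells there are $q'$ that deviate in the same direction for the same measure. For given cells, Bernstein's inequality applied to their union bounds the probability of this by $Cn^{-c\eta^2q'}$. There are at most $n(C\log n)^{dq'}$ choices of the cells, so a large $q'$ suffices.

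Call a cell *exposed* if it is within $K_0$ steps of a bad cell, where $K_0$ is a power of two. If $R_j(z)\in\mathcal D_j$ contains the cell $z$, then (7) gives

$$\sum_{j<J}2^{-j}[\nu]_{R_j(z)}\le\begin{cases}Cr&\text{for every }z,\\ C(\eta K_0+K_0^{1-d/2})r&\text{if }z\text{ is not exposed.}\end{cases} \tag{8}$$

Let $U$ be a union of cells. A *boundary cell* is a cell, inside or outside $U$, that shares a facet with a cell of the other kind. Let $N$ be the number of boundary cells and $N_1$ the number of exposed ones. Apply Lemma 4 to $u=1_U$, and choose first $K_0$ large and then $\eta\le f_{\min}/2$ small. By (8), for all $U$,

$$|\nu(U)|\le\ell^d\{f_{\min}(N-N_1)/4+CN_1\}. \tag{9}$$

*Step 2: cuts.* A *cut* is a triple $(A,A',U)$ with the following properties. The set $U$ is a union of cells. The sets $A\subset U$ and $A'\subset\Omega\setminus U$ are compact, are more than $H$ apart, and meet no boundary cell. The *excess* of the cut is $Q(A)+P(A')-1$.

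An unexposed boundary cell has mass at least $f_{\min}\ell^d/2$ under both measures. By (9), the excess is at most

$$\ell^d\{CN_1-f_{\min}(N-N_1)/4\}. \tag{10}$$

We may assume $r/2\le H\le2r$. Suppose that $W_\infty(P,Q)>H$. By (4) there is a compact $A$ with $Q(A)>P(A^H)$. Choose a compact $A'\subset\Omega\setminus A^H$ with $Q(A)+P(A')>1$, and let $U$ be the union of the cells meeting $A^{H/2}$. On boundary cells the distance to $A$ is within $r/10$ of $H/2$, so this is a cut.

Among all cuts of positive excess, fix one with the smallest $N$.

*Step 3: few boundary cells are exposed.* Call a bad cell *active* if there is a boundary cell within $K_0$ steps of it. Put $T=\lceil5r/\ell\rceil$. Around an active cell consider $K$ shells, the $i$th consisting of the cells at distance in $(K_0+(i-1)T,\,K_0+iT]$. Here $K$ is a large constant. We claim that every shell contains a boundary cell.

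Each shell is connected through common facets. This is also true in the cube: the shell is a union of rectangular slabs, there is at least one for each coordinate, and slabs for different coordinates intersect. A shell without boundary cells therefore lies entirely inside or entirely outside $U$.

Suppose it lies outside. Let $I$ be the region it encloses, and put $A_0=A\cap I$. The shell does not meet $A$ and has thickness at least $5r$. Hence

$$(A\setminus I,\ A'\cup A_0^H,\ U\setminus I)$$

is a cut. Its boundary cells are those of $U$ beyond the shell, so there are fewer of them. Since $A'$ and $A_0^H$ are disjoint, the excess has changed by $P(A_0^H)-Q(A_0)$. This is non-negative by Lemma 3, as $A_0$ has diameter $O(r)$. We have contradicted the minimality of $N$. If the shell lies inside $U$, interchange $(A,Q,U)$ with $(A',P,\Omega\setminus U)$. The claim follows.

By Step 1, a boundary cell lies in the shells of at most $q$ bad cells. So there are at most $qN/K$ active cells, and

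$$N_1\le(2K_0+1)^dqN/K.$$

Neither $K_0$ nor $q$ depends on $K$. For large $K$ the quantity (10) is therefore non-positive, a contradiction. □

## 3. Upper asymptotic bound

From now on $\Omega=\mathbb T^d$ and $D=D_{\beta,d}$. Define $\lambda_n$ and the bandwidth $h$ by

$$\lambda_n=\frac{d\log n}{2\beta+d},\qquad nL^2h^{2\beta+d}=2b_*\lambda_n. \tag{11}$$

Then $h^{-d}=e^{(1+o(1))\lambda_n}$ and $C_*\psi_n=DLh^{\beta+1}/b_*$.

**Lemma 5.** *Let $p,q$ be densities. If $\int u(p-q)\le s\int|\nabla u|\min(p,q)$ for all Lipschitz $u$, where $s>0$, then $W_\infty(p,q)\le s$.*

***Proof.*** For compact $A$, take $u=(1-\operatorname{dist}(\cdot,A)/s)_+$. Then

$$\int_Ap-\int_{A^s}q=\int u(p-q)-\int_{A^s\setminus A}(up+(1-u)q)\le0,$$

and (4) applies. □

For a function $g$ on $\mathbb T^d$ put $\tilde g(z)=g(hz)/(Lh^\beta)$. This is a function on the torus of side $1/h$, and $g\in\Sigma$ implies $\tilde g\in\Sigma_0(\beta,1)$. Unless stated otherwise, lengths and norms in this section refer to the rescaled torus.

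Fix $\epsilon\in(0,1)$. A large $K$, a radius $K'\ge3\sqrt dK$ and a small $\delta$ will be chosen in this order, independently of $n$. We use two dyadic grids.

- The coarse grid has side in $[K,2K)$ and vertices $z_j$. The window $R_j$ is the union of the $2^d$ cubes at $z_j$. The multilinear hat function $\phi_j$ is supported on $R_j$, with $\sum_j\phi_j=1$ and $|\nabla\phi_j|\le C/K$.
- The fine grid has side in $(\delta/2,\delta]$. Let $\Pi$ denote averaging over its cubes, and let $R_j^+$ be the union of those within distance $K'$ of $z_j$. Let $y$ be the histogram estimator for the corresponding partition of $\mathbb T^d$.

Call $g\in\Sigma$ *plausible* if, in the original scale,

$$\Big|P_n(R)-\int_Rg\Big|\le C_0\sqrt{|R|\log n/n}\quad\text{for all dyadic cubes $R$ of side at least }h.$$

Call it *accepted* if in addition

$$\|\tilde y-\Pi\tilde g\|_{L_2(R_j^+)}\le(1+\epsilon)\sqrt{g(hz_j)/b_*}\quad\text{for all }j. \tag{12}$$

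**Lemma 6.** *For a suitable $C_0$, uniformly over $f\in\Sigma$, the true density is plausible with probability at least $1-n^{-\gamma}$, and accepted with probability tending to one.*

***Proof.*** The first assertion follows from Bernstein's inequality.

For the second, work in the original scale. Let $e$ be supported on $hR_j^+$, constant on the fine cubes, and of unit $L_2$-norm. Then $\|e\|_\infty=O(h^{-d/2})$ and $\operatorname{var}e(X_1)\le f(hz_j)+o(1)$. Since $\log n=o(nh^d)$, Bernstein's inequality gives

$$\Pr\Big\{\int e\,d(P_n-\mu)>(1+\epsilon/2)\sqrt{2f(hz_j)\lambda_n/n}\Big\}\le e^{-(1+\epsilon-o(1))\lambda_n}.$$

These functions $e$ form a sphere of bounded dimension. A net of bounded size therefore determines the norm within the factor $(1+\epsilon)/(1+\epsilon/2)$. Sum over the net and the $O(h^{-d})$ windows, and rescale by (11). □

Let $g,g'$ be plausible and put $\Delta=\tilde g-\tilde g'$. Then $\Delta\in\Sigma_0(\beta,2)$, $\int\Delta=0$, and

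$$\Big|\int_R\Delta\Big|\le C|R|^{1/2}\quad\text{for dyadic cubes of side at least }1. \tag{13}$$

On a block of $(m+1)^d$ dyadic cubes of side in $[1,2)$, the function $\Delta$ differs by $O(1)$ from its Taylor polynomial of degree $m$ at any point of the block. Such a polynomial is determined by its means over these cubes. Hence

$$|\nabla^k\Delta|\le C_1\quad(0\le k\le m),\qquad|\Delta(z)-\Delta(z')|\le C_1|z-z'|^{\min(\beta,1)}, \tag{14}$$

with $C_1$ independent of $\epsilon,K,K',\delta$. The Poincaré inequality on these cubes, together with Lemma 4 and (13), gives

$$\Big|\int u\Delta\Big|\le C\|\nabla u\|_1. \tag{15}$$

Given $K$, let $\zeta$ be the cut-off function of Lemma A.1 for the bound $C_1$, radius $3\sqrt dK$ and tolerance $\epsilon$. Let $K'$ be the radius of its support. By (14), we can choose $\delta$ so that $\|\Delta-\Pi\Delta\|_{L_2(R_j^+)}\le\epsilon$ for all such $\Delta$. If $g,g'$ are accepted, then (12) gives

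$$\|\Delta\|_{L_2(R_j^+)}\le C_2, \tag{16}$$

with $C_2$ again independent of $\epsilon,K,K',\delta$.

We now define the estimator. Suppose there is an accepted density, and choose one, $g_0$. Put $\zeta_j=\zeta(\cdot-z_j)$. For each accepted $g$, consider on $\mathbb R^d$ the function

$$G_{j,g}=\tilde g_0+\zeta_j(\tilde g-\tilde g_0).$$

It belongs to $\Sigma_0(\beta,1+\epsilon)$. By (12), (14) and the choice of $\delta$, its $L_2$-distance from $\tilde g_0+\zeta_j(\tilde y-\Pi\tilde g_0)$ is at most

$$(1+\epsilon)\sqrt{g(hz_j)/b_*}+\epsilon\le\kappa_j:=(1+3\epsilon)g_0(hz_j)/b_*.$$

Apply (2) to the functions $G_{j,g}/\kappa_j$. We obtain a distribution $e_j$, the same for all accepted $g$, and vector fields $v_{j,g}$ such that

$$G_{j,g}-e_j=\operatorname{div}v_{j,g},\qquad\|v_{j,g}\|_\infty\le\kappa_j(D+\epsilon). \tag{17}$$

Let $k_\epsilon$ be a smooth even probability density supported in the ball of radius $\epsilon$. Put

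$$V=\sum_j\phi_jv_{j,g_0},\qquad\hat f(hz)=g_0(hz)-Lh^\beta\operatorname{div}(k_\epsilon*V)(z).$$

This function has integral one and equals $g_0+O(h^\beta)$, so it is a density. If no density is accepted, let $\hat f$ be a plausible one, or the uniform density if there is none. All choices depend only on finitely many counts, so $\hat f$ is measurable.

The next lemma allows the local solutions (17) to be combined without loss in the constant.

**Lemma 7.** *Let $f$ be accepted and $\Delta=\tilde f-\tilde g_0$. If $K$ is large enough, then for all $j$ and all Lipschitz $u$,*

$$\int\phi_j\{(u-u_{R_j})\Delta-\nabla u\cdot v_{j,g_0}\}\le\kappa_j(D+\epsilon)\int\phi_j|\nabla u|+\epsilon\int_{R_j}|\nabla u|.$$

***Proof.*** Let $\eta>0$. By (14) and (16), the set $\{z\in R_j:|\Delta(z)|>\eta\}$ is covered by unit balls whose number is bounded in terms of $\eta$, independently of $K$. Let $\chi$ be the maximum, over their centres $z'$, of

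$$\min\{1,\ (1-\log|z-z'|/\log T)_+\},$$

with $\chi=0$ if the set is empty. The gradient of each of these functions has $L_d$-norm $C(\log T)^{1/d-1}$. Choosing first $T$ and then $K$ large, we get

$$\|\nabla(\phi_j\chi)\|_d\le\eta,\qquad\|(1-\chi)\Delta\|_{L_d(R_j)}\le C_2^{2/d}\eta^{1-2/d}. \tag{18}$$

Write $v=v_{j,g_0}$, $v'=v_{j,f}$ and $u_0=u-u_{R_j}$. By (17), $\Delta=\operatorname{div}(v'-v)$ in a neighbourhood of $R_j$. Test this identity against $\phi_j\chi u_0$. The left side in the lemma becomes

$$-\int\phi_j\nabla u\cdot(\chi v'+(1-\chi)v)+\int u_0\{\phi_j(1-\chi)\Delta-\nabla(\phi_j\chi)\cdot(v'-v)\}.$$

The first term is at most $\kappa_j(D+\epsilon)\int\phi_j|\nabla u|$. For the second, use (18), Hölder's inequality and the scale-invariant Sobolev–Poincaré inequality

$$\|u_0\|_{L_{d/(d-1)}(R_j)}\le C\int_{R_j}|\nabla u|.$$

Since $d>2$ and the $\kappa_j$ are bounded, a small $\eta$ gives the result. □

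***Proof of Theorem 2: upper risk bound.*** Suppose that $f$ is accepted. Let $E$ denote averaging over the coarse cubes. Then

$$\sum_ju_{R_j}\int\phi_j\Delta=\int(Eu)\Delta+\sum_j\int\phi_j(u_{R_j}-Eu)\Delta.$$

The first term is at most $CK^{1-d/2}\|\nabla u\|_1$, by Lemma 4 and (13). The second has the same bound, because $|u_{R_j}-Eu|\le CK^{1-d}\int_{R_j}|\nabla u|$ on $R_j$, and $\int_{R_j}|\Delta|\le CK^{d/2}$ by (16). Summing Lemma 7 over $j$, we obtain for large $K$

$$\int u\Delta-\int\nabla u\cdot V\le(D+\epsilon)\sum_j\kappa_j\int\phi_j|\nabla u|+C\epsilon\|\nabla u\|_1.$$

Apply this to $k_\epsilon*u$. By (14), $\int(u-k_\epsilon*u)\Delta\le C_1\epsilon\|\nabla u\|_1$. Also $\kappa_j\le(1+4\epsilon)f(hz)/b_*$ within distance one of $R_j$. Returning to the original scale, and using $f\ge b_*$ and $\hat f=f+O(h^\beta)$, we find

$$\int u(f-\hat f)\le(D+C\epsilon)\frac{Lh^{\beta+1}}{b_*}\int|\nabla u|\min(f,\hat f),$$

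with $C$ independent of $\epsilon$. By Lemma 5, $W_\infty(\hat f,f)\le(C_*+C\epsilon)\psi_n$.

If $f$ is only plausible, then (15), the boundedness of $V$ and Lemma 5 still give $W_\infty(\hat f,f)\le C\psi_n$. In all cases $W_\infty\le\sqrt d$. By Lemma 6 the risk is at most

$$w(C_*+C\epsilon)+o(1)+Cn^{-\gamma}\psi_n^{-\gamma}.$$

The last term tends to zero, and $\epsilon$ is arbitrary. □

## 4. Lower asymptotic bound

We use many conditionally independent local problems, as in Korostelev and Nussbaum (1999, Section 3). Their two hypotheses at each location are replaced by a finite family.

**Lemma 8.** *Let $0<D'<D$. There are $\tau\in(0,1/3)$, non-zero functions $u_1,\dots,u_k\in C_c^\infty$, and continuous compactly supported functions $g_0,g_1,\dots,g_k$ of integral zero, such that*

$$g_i\in\Sigma_0(\beta,1),\qquad\|g_i-g_0\|_2^2\le1-3\tau\qquad(1\le i\le k),$$

$$\sum_{i=1}^ku_i=0,\qquad\sum_{i=1}^k\langle g_i,u_i\rangle>D'\sum_{i=1}^k\|\nabla u_i\|_1. \tag{19}$$

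***Proof.*** Choose $y$ for which the infimum in (2) exceeds $D'$, and let $\mathcal G$ be the corresponding set of functions $g$. For $u\in C_c^\infty$ put

$$p(u)=\inf\Big\{\sum_i\big(D'\|\nabla u_i\|_1-\langle g_i,u_i\rangle\big):\ \sum_iu_i=u,\ g_i\in\mathcal G\Big\},$$

where the sums are finite. If no family in $\mathcal G$ satisfies (19), then $p(0)=0$, and $p$ is finite and sublinear. By the Hahn–Banach theorem it has a linear minorant $-e$. Then $|g-e|_*\le D'$ for all $g\in\mathcal G$, a contradiction. So some family satisfies (19), and we may discard the terms with $u_i=0$.

Multiply its members $g_i$, and $y$, by a cut-off from Lemma A.1 that equals one on the supports of the $u_i$. Then multiply them by a constant slightly below one. We can keep (19) while making all Hölder constants and all distances $\|g_i-y\|_2$ strictly less than one.

Approximate $y$ in $L_2$ by a continuous compactly supported $g_0$. Finally, subtract $(\int g_i)T^{-d}k_1(\cdot/T)$ from each $g_i$, $0\le i\le k$, where $k_1$ is a smooth compactly supported probability density. As $T\to\infty$, these corrections vanish in $L_2$ and in the Hölder seminorm, so the strict inequalities persist. □

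***Proof of Theorem 2: lower risk bound.*** Fix $\epsilon>0$ and a family as in Lemma 8. Let all its functions be supported in the ball of radius $S$ about the origin.

By Lemma A.2 there is $f_1\in\Sigma$, with $\min f_1>b$ and Hölder constant below $L$, which on some ball $B(x_0,a)$ is a polynomial of degree at most $m$ and is at most $b_*+3\epsilon$. Choose points $x_1,\dots,x_N\in B(x_0,a/2)$ at mutual distances at least $h^{1-\tau}$, with $N\ge ch^{-d(1-\tau)}$. For $\theta\in\{1,\dots,k\}^N$ put

$$f_\theta(x)=f_1(x)+Lh^\beta\sum_jg_{\theta_j}((x-x_j)/h).$$

Each perturbation satisfies the Hölder condition, and its $m$th derivative is $O(h^\alpha)$. Their supports are at distance much larger than $h$ from each other and from the complement of $B(x_0,a)$, while $\nabla^mf_1$ is constant on that ball. Hence $f_\theta\in\Sigma$ for large $n$. Give $\theta$ the uniform prior.

*Reduction to avoiding one label at each location.* Let $\hat P$ be any estimator, and put $u_{ij}(x)=u_i((x-x_j)/h)$. Consider the numbers

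$$T_{ij}=\int u_{ij}f_1-\int u_{ij}\,d\hat P+Lh^{\beta+d}\langle g_i,u_i\rangle.$$

The first two terms cancel on summing over $i$. By (19), for each $j$ there is an index $i=I_j$, depending only on $\hat P$, with $T_{ij}>D'Lh^{\beta+d}\|\nabla u_i\|_1$.

Suppose $\theta_j=I_j=i$ for some $j$, and let $W=W_\infty(\hat P,f_\theta)$. An optimal coupling gives

$$T_{ij}=\int u_{ij}f_\theta-\int u_{ij}\,d\hat P\le W\int\max_{|z|\le W}|\nabla u_{ij}(x+z)|\,f_\theta(x)\,dx.$$

If $W\le C_*\psi_n=o(h)$, the right side is at most $Wh^{d-1}(b_*+4\epsilon)\|\nabla u_i\|_1$ for large $n$. In either case, therefore,

$$W\ge D'Lh^{\beta+1}/(b_*+4\epsilon). \tag{20}$$

It remains to show that $\Pr(\theta_j\ne I_j\text{ for all }j)\to0$, uniformly over estimators.

*Factorization.* Let $n_j$ count the observations in $B_j=B(x_j,Sh)$, and put $p_j=\int_{B_j}f_1$. The joint law of the counts does not depend on $\theta$. By Bernstein's inequality, with high probability $n_j=(1+o(1))np_j$ uniformly in $j$. Condition on such counts.

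Let $P_{ji}$, $0\le i\le k$, be the law on $B_j$ with density $\{f_1+Lh^\beta g_i((\cdot-x_j)/h)\}/p_j$. The blocks of observations are conditionally independent, and the posterior of $\theta$ is a product of laws $\pi_j$. Hence the conditional probability of avoiding every $I_j$ is at most

$$\mathrm E\prod_j\Big(1-\min_i\pi_j(i)\Big)=\prod_j\Big(1-\frac1k\int\min_{1\le i\le k}dP_{ji}^{\otimes n_j}\Big). \tag{21}$$

*The affinity.* The function $\log(dP_{j0}/dP_{ji})$ is $O(h^\beta)$. By Taylor's formula and (11), under $P_{j0}^{\otimes n_j}$ its sum over the block has mean

$$(1+o(1))\frac{nL^2h^{2\beta+d}}{2f_1(x_j)}\|g_i-g_0\|_2^2\le(1-3\tau+o(1))\lambda_n$$

and variance $O(\log n)$. By Chebyshev's inequality, all $k$ sums are at most $(1-2\tau)\lambda_n$ with probability at least $1/2$. Each integral in (21) is thus at least $\frac12e^{-(1-2\tau)\lambda_n}$. Since $N\ge e^{(1-\tau-o(1))\lambda_n}$, the product tends to zero.

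So (20) holds with Bayes probability tending to one. Let $D'\uparrow D$ and $\epsilon\downarrow0$ to obtain $\liminf\mathcal R_n\ge w(C_*)$. □

## Appendix: Analytic facts

**Lemma A.1.** *Given $M\ge0$, $R\ge1$ and $\epsilon>0$, there is a smooth compactly supported $\zeta:\mathbb R^d\to[0,1]$, equal to one for $|x|\le R$, with the following property. If $g,g'\in\Sigma_0(\beta,1)$ and $|\nabla^k(g-g')(0)|\le M$ for $k\le m$, then $g'+\zeta(g-g')\in\Sigma_0(\beta,1+\epsilon)$.*

***Proof.*** Take $\zeta(x)=\vartheta(t\log(|x|/R))$, where $\vartheta$ decreases smoothly from one on $(-\infty,0]$ to zero on $[1,\infty)$, and $t>0$ is small. Write $\langle x\rangle=1+|x|$ and $\Delta=g-g'$. Then

$$|\nabla^k\zeta|\le Ct\langle x\rangle^{-k}\quad(1\le k\le m+1),\qquad|\nabla^k\Delta|\le C\langle x\rangle^{\beta-k}\quad(k\le m).$$

By Leibniz's rule,

$$\nabla^m(g'+\zeta\Delta)=\zeta\nabla^mg+(1-\zeta)\nabla^mg'+Z,\qquad|Z|\le Ct\langle x\rangle^\alpha,\quad|\nabla Z|\le Ct\langle x\rangle^{\alpha-1}.$$

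Let $|x|\le|x'|$. The increment of $Z$ between these points is at most $Ct|x-x'|^\alpha$. To see this, use the gradient bound if $|x-x'|\le\langle x'\rangle/2$, and the bound on $|Z|$ otherwise.

The increment of the other two terms is at most $|x-x'|^\alpha+|\zeta(x)-\zeta(x')|\,|\nabla^m\Delta(x)|$. Here

$$|\zeta(x)-\zeta(x')|\le Ct\log(\langle x'\rangle/\langle x\rangle)\le Ct(|x-x'|/\langle x\rangle)^\alpha.$$

The Hölder constant is therefore at most $1+Ct$. □

**Lemma A.2.** *For $0<\epsilon<1$ there is $f_1\in\Sigma$, with $\min f_1>b$ and Hölder constant below $L$, which on some ball is a polynomial of degree at most $m$ and is at most $b_*+3\epsilon$.*

***Proof.*** Choose $f_0\in\Sigma$ and $x_0$ with $f_0(x_0)<b_*+\epsilon$, and put $f=(1-\epsilon)f_0+\epsilon$. Then $f\ge b+\epsilon(1-b)$. Apply Lemma A.1, with $M=0$ and $R=1$, to

$$g'(z)=f(x_0+az)/((1-\epsilon)La^\beta)$$

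and its Taylor polynomial $g$ at zero. This replaces $f$ by a polynomial on $B(x_0,a)$, changes it by $O(a^\beta)$ on a ball of radius $O(a)$, and gives a Hölder constant at most $(1-\epsilon^2)L$. Add a constant to restore the integral, and take $a$ small. □

**Lemma A.3.** *We have $0<A_{\beta,d}\le D_{\beta,d}\le2A_{\beta,d}<\infty$.*

***Proof.*** Positivity is clear. The functions in (3) are uniformly bounded, by the argument for (14). They are therefore bounded in $L_d$, and Sobolev's inequality $\|u\|_{d/(d-1)}\le C\|\nabla u\|_1$ gives $A_{\beta,d}<\infty$. For the lower bound on $D_{\beta,d}$, take $y=0$ and use the symmetry $g\mapsto-g$. For the upper bound, take for $e$ any of the admissible functions $g$ in (2). □

The last lemma rests on the classical fact that integrals over all balls of one radius do not determine a function (see Zalcman 1980).

**Lemma A.4.** *For every $d\ge3$, $D_{1,d}>A_{1,d}$.*

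***Proof.*** Write $A=A_{1,d}$ and $D=D_{1,d}$. Let $B_R$ be the centred ball of radius $R$ and $\sigma_R$ its surface area.

*The extremal function.* Symmetric decreasing rearrangement preserves the $L_2$-norm and does not increase the Lipschitz constant. By the coarea formula and the isoperimetric inequality, $A$ is therefore the supremum of $\sigma_R^{-1}\int_{B_R}g$ over $R>0$ and over the non-negative, radially decreasing $g$ admitted in (3).

Let such a $g$ have the value $v$ on $\partial B_R$. It lies below the cone $(R+v-|z|)_+$ inside $B_R$, and above it outside. Truncate the cone at the height that gives it the same integral over $B_R$ as $g$. The truncated cone has $L_2$-norm at most $\|g\|_2$. So we may take

$$g=\int_{R_1}^{R_2}1_{B_s}\,ds,\qquad0\le R_1\le R\le R_2=R+v.$$

These functions are uniformly bounded, and the ratio is at most $C\min(R,R^{1-d/2})$. Hence the supremum is attained. Fix a maximizer, and put $I=\int_{B_R}g=A\sigma_R$. Dilation shows that $\|g\|_2=1$.

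Stationarity in $R$ gives $I/|B_R|=dv/(d-1)$, while comparison with the cone gives $I/|B_R|\le v+R/(d+1)$. Thus

$$0\le R_1<R<R_2<2R. \tag{22}$$

For $g_s(z)=sg(z/s)$, the same stationarity relation yields

$$\|g_s\|_2^2=s^{d+2},\qquad\int_{B_R}g_s=I+2I(s-1)+o(s-1). \tag{23}$$

*A frequency seen by $g$ but not by the ball.* Let $\mathcal F$ denote the Fourier transform. For $\rho=|\xi|$ we have $\mathcal F1_{B_s}(\xi)=(2\pi s/\rho)^{d/2}J_{d/2}(s\rho)$. The zeros of $\mathcal F1_{B_R}$ have radii $\rho_j$ with $R\rho_j=j\pi+\text{const}+o(1)$. Also

$$\mathcal Fg(\xi)=(2\pi)^{d/2}\rho^{-d-1}\{G(R_2\rho)-G(R_1\rho)\},\qquad G(T)=\int_0^Tt^{d/2}J_{d/2}(t)\,dt.$$

Integrate by parts twice, using $(t^{\nu+1}J_{\nu+1})'=t^{\nu+1}J_\nu$. The standard asymptotics of Bessel functions then give

$$G(T)=\sqrt{2/\pi}\;T^{(d-1)/2}\{\sin(T-(d+1)\pi/4)+o(1)\}.$$

If $R_i/R$ is not an integer, the averages over $j$ of $\sin^2(R_i\rho_j-(d+1)\pi/4)$ tend to $1/2$. By (22), vanishing of $\mathcal Fg$ at every $\rho_j$ would thus force $R_1^{d-1}=R_2^{d-1}$. So there is $\xi$ with $\mathcal F1_{B_R}(\xi)=0$ and $a:=\mathcal Fg(\xi)\ne0$.

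*The recovery problem.* Take $y(z)=t\cos(\xi\cdot z)$ with $t>0$ small. Let $\zeta$ be smooth, compactly supported and equal to one on $B_{2R_2}$. For $x\in\mathbb R^d$ put

$$g_x^\pm(z)=\pm g_{s_\pm}(z-x)+(1-\zeta(z-x))y(z),\qquad s_\pm=1\pm\frac{2ta\cos(\xi\cdot x)}{d+2}-Ct^2.$$

For small $t$ these functions are 1-Lipschitz, and so is $y$. Moreover,

$$\|g_x^\pm-y\|_2^2=s_\pm^{d+2}\mp2ta\cos(\xi\cdot x)+O(t^2)\le1$$

if $C$ is large. By (2) there is a distribution $e$ within $|\cdot|_*$-distance $D+t^2$ of $y$ and of all the $g_x^\pm$.

Let $u$ be a mollification of $1_{B_R}$ at scale $t^2$. Then $\|\nabla u\|_1\le\sigma_R$ and $\mathcal Fu(\xi)=0$. Put $\Phi(x)=\langle e,u(\cdot-x)\rangle$. Testing $g_x^\pm-e$ against $u(\cdot-x)$ and using (23), we obtain, uniformly in $x$,

$$\Big|\Phi(x)-\frac{4Ita}{d+2}\cos(\xi\cdot x)\Big|\le(D-A)\sigma_R+o(t). \tag{24}$$

Now $y-e=\operatorname{div}V$ for a bounded field $V$, and $y$ is orthogonal to all translates of $u$. Hence $\Phi(x)=\int V(z)\cdot\nabla u(z-x)\,dz$. Because $\mathcal Fu(\xi)=0$, the integral of $\Phi(x)\cos(\xi\cdot x)$ over $[-T,T]^d$ has only a boundary contribution, of size $O(T^{d-1})$.

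Multiply the expression inside the absolute value in (24) by $\cos(\xi\cdot x)$, average over this cube, and let $T\to\infty$. This gives

$$\frac{2It|a|}{d+2}\le(D-A)\sigma_R+o(t).$$

For small $t$ this is possible only if $D>A$. □
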